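# Bounded Graph Kernels Control Ising and Potts Labels at Low Temperature on Every Weighted Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian regularization replaces a discrete Markov random field on the labels by a Gaussian field. We show that a bound on the diagonal of the kernel makes this replacement sound. Suppose that the diagonal is at most one and that every sign vector $y$ has squared kernel norm at most $s+b\,\mathrm{cut}(y)$. Then, at inverse temperature $\beta\ge 3b$, every marginal of the Ising model obeys a Gaussian upper bound with offset $s$. The constants do not depend on the graph. Under the same conditions, regularized least squares with $n$ labels has error at most $4s/(n+1)+2e^{-\beta/(3b)}$, with no cut term.

For the ordinary Laplacian, the argument shows that percolation and the Ising model on any infinite weighted graph have critical inverse temperature at most $12R$, where $R$ bounds the effective resistance from every node to infinity. We also prove a converse. On every finite connected graph, the connection threshold of percolation equals, up to universal constants, the optimal number of online mistakes per unit of cut.

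## 1 Introduction

A natural prior for labels on a graph gives a labeling probability exponentially small in its cut. This is the Ising model for two classes and the Potts model for more. Its most likely labeling given binary training data is a minimum cut [2]. Since its posterior is difficult to compute, Zhu, Ghahramani and Lafferty [17] relaxed the labels to real values, which gives Laplacian regularization.

Ando and Zhang [1, 13] bounded the error of Laplacian regularization in terms of the cut of the true labeling and the diagonal of the kernel. This led them to *K-scaling*, which makes the diagonal constant. Their rate $q/n$ for $q$ well-connected pure components requires a cut close to zero, and recent extensions also retain a cut term [15]. However, a Potts sample on a sparse graph at fixed temperature has a cut proportional to the number of nodes. These bounds therefore leave open whether the relaxation describes the discrete model that motivated it.

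We prove that it does, at low temperature, when the kernel diagonal is bounded. Summing over the discrete labels of the unlabeled nodes is then controlled by minimizing the regularizer over real values, however many such nodes there are (Theorem 2). This gives a generalization bound that can be evaluated without knowing the labels (Theorem 4).

Such comparisons are also studied in probability. The infrared bound [8] bounds the critical inverse temperature by the diagonal of the Green function, but it requires reflection positivity. The spectral bounds in [16] hold on arbitrary graphs, but they bound correlations from above at high temperature. Duminil-Copin, Goswami, Raoufi, Severo and Yadin [5] used the Gaussian free field to prove that bounded-degree graphs of isoperimetric dimension greater than four have a percolation transition.

The closest result is due to Easo, Severo and Tassion [7]. They proved a transition on every unweighted, locally finite graph with uniformly bounded resistance to infinity, by counting minimal cutsets. They also proved a converse to that counting criterion. A direct count fails when weights can be arbitrarily small, as they are in similarity graphs. For example, in the complete graph on $m$ nodes with weights $1/m$, at least $m-2$ minimal cutsets of weight below 2 separate any two nodes. Our Theorem 3 allows arbitrary weights and has the optimal linear dependence on the resistance. It extends the infrared estimate of the Ising critical point to every weighted graph, at the cost of a factor 12.

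The proofs rest on one observation: an online mistake bound implies a percolation estimate (Theorem 1). For kernels we use the energy argument behind the mistake bounds of Herbster, Pontil and Wainer [11, 12]. Theorem 5 shows that the implication can be reversed. It thereby determines, up to constant factors, all achievable mistake bounds of the form $a+b\,\mathrm{cut}(y)$ on every finite graph. Earlier optimality results concern trees [3] or lose logarithmic factors [4].

## 2 Random Label Model

Let $G=(V,E)$ have $m$ nodes and edge weights $w_e>0$. Graphs are finite unless stated otherwise. For $F\subseteq E$, write $w(F)=\sum_{e\in F}w_e$. For a labeling $y$, let $\mathrm{cut}(y)$ be the total weight of the edges whose endpoints have different labels.

In *percolation* with parameter $\beta>0$, each edge $e$ is independently open with probability $1-e^{-\beta w_e}$. We denote the set of open edges by $\omega$ and its law by $P_\beta$. Its connected components are called *clusters*. We write $A\leftrightarrow B$ if some cluster meets both $A$ and $B$.

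**Definition 1** A random labeling $y\in\{1,\dots,C\}^V$ is *$\beta$-coherent* if it can be coupled with $\omega\sim P_\beta$ so that it is constant on every cluster.

The Potts model $P(y)\propto\exp(-C\beta\,\mathrm{cut}(y))$ is $\beta$-coherent. This follows from two standard facts [9]. First, in the Edwards–Sokal coupling, $y$ is constant on the clusters of a random-cluster configuration $\omega'$. Second, given all other edges, $e$ is open in $\omega'$ with odds at least
$$(e^{C\beta w_e}-1)/C\ \ge\ e^{\beta w_e}-1 .$$
Hence $\omega'$ can be coupled to contain $\omega$.

For $C=2$ we use labels $\pm1$. The model is then the Ising model $P(y)\propto\exp(\beta\sum_{uv\in E}w_{uv}y_uy_v)$, and the same coupling gives
$$\mathbf E\,y_xy_z\ \ge\ P_\beta(x\leftrightarrow z). \tag{1}$$

A *transcript* $\tau$ is a sequence of distinct nodes, each with a label $\pm1$. It is *compatible* with $\omega$ if it extends to a labeling that is constant on clusters. Closing an edge preserves compatibility. Let $\mathrm{mincut}(\tau)$ be the smallest cut of a labeling that extends $\tau$.

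**Definition 2** Fix a transcript $\tau_0$, a real number $a$, and $b>0$. A function $\Phi$ on the transcripts beginning with $\tau_0$ is an *$(a,b)$-potential* if the following hold.

1. Appending a labeled node never decreases $\Phi$. For each transcript and each node outside it, at least one of the two labels increases $\Phi$ by at least 1.
2. If $\tau$ labels all nodes, with labeling $h$, then $\Phi(\tau)\le a+b\,\mathrm{cut}(h)$.

Suppose that $\tau_0$ is empty and $\Phi(\tau_0)=0$. Summing over one label at a time in property 1 shows that, for any ordered set $Z$ and any $t>0$,
$$\sum_{\xi\in\{\pm1\}^Z}e^{-t\Phi(\xi)}\le(1+e^{-t})^{|Z|}. \tag{2}$$

**Theorem 1** *Let $\Phi$ be an $(a,b)$-potential on the transcripts beginning with $\tau_0$. Let $\mu\ge\ln2$, and assume that $\kappa=\beta(1-2e^{-\mu})-\mu b\ge0$. Then*
$$P_\beta(\tau_0\text{ is compatible})\le\exp\big(-\mu(\Phi(\tau_0)-a)-\kappa\,\mathrm{mincut}(\tau_0)\big).$$
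*If $\beta\ge3b$, the conditions hold with $\mu=2\beta/(3b)$.*

*Proof.* Put $\rho=2e^{-\mu}\le1$, $\gamma=\beta(1-\rho)=\mu b+\kappa$, and $c=\mathrm{mincut}(\tau_0)$. For $\tau$ beginning with $\tau_0$ and $F\subseteq E$, define
$$p(\tau,F)=P_\beta(\tau\text{ is compatible}\mid\text{all edges of }F\text{ are closed}),$$
$$B(\tau,F)=\exp\big(\gamma w(F)-\mu(\Phi(\tau)-a)-\kappa c\big).$$
We prove $p(\tau,F)\le B(\tau,F)$ by downward induction on $|\tau|+|F|$. The theorem is the case $(\tau_0,\emptyset)$.

Extend $\tau$ to a labeling $h$ as follows. For a node $v$ outside $\tau$, choose $h_v$ so that appending $(v,-h_v)$ increases $\Phi$ by at least 1. Denote the transcript with $(v,-h_v)$ appended by $\tau^v$.

Suppose first that every edge cut by $h$ lies in $F$. This includes the base case $F=E$. Completing $\tau$ according to $h$ and using Definition 2 gives
$$\Phi(\tau)-a\le b\,\mathrm{cut}(h)\le b\,w(F).$$
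Also $c\le\mathrm{cut}(h)\le w(F)$. Therefore $B(\tau,F)\ge1$, and the claim holds.

Otherwise, choose an edge $e=uv\notin F$ with $h_u\ne h_v$, and let $x=e^{-\beta w_e}$. Suppose that $e$ is open and $\tau$ is compatible. A labeling that extends $\tau$ and is constant on clusters gives $u$ and $v$ the same label. It therefore disagrees with $h$ at one of them, and that node lies outside $\tau$. So $\tau^u$ or $\tau^v$ is compatible.

Conditioning on $e$ being open can only lower the probability of compatibility. Hence
$$p(\tau,F)\le x\,p(\tau,F\cup\{e\})+(1-x)\big(p(\tau^u,F)+p(\tau^v,F)\big),$$
where a term is omitted if its node already belongs to $\tau$. By induction,
$$p(\tau,F)\le B(\tau,F)\big(xe^{\gamma w_e}+2e^{-\mu}(1-x)\big)=B(\tau,F)\big(x^\rho+\rho(1-x)\big).$$
The last factor is at most 1, because the concave function $x^\rho$ lies below its tangent at $x=1$. This completes the induction.

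Finally, if $\beta\ge3b$ and $\mu=2\beta/(3b)$, then $\mu\ge2$ and $1-2e^{-\mu}>2/3$. Thus $\kappa\ge0$. ∎

The induction examines only edges across which the current guess $h$ changes sign. This is why the number of nodes does not enter the bound.

## 3 Laplacian Regularization

Let $\mathcal L$ be the graph Laplacian, so that $f^T\mathcal Lf=\sum_{uv\in E}w_{uv}(f_u-f_v)^2$. For a matrix $\mathbf K$ and $Z\subseteq V$, let $\mathbf K_Z$ be the principal submatrix on $Z$.

**Definition 3** Let $b>0$. A positive definite kernel $\mathbf K$ is *$(s,b)$-bounded* if $\mathbf K_{jj}\le1$ for all $j$ and
$$y^T\mathbf K^{-1}y\le s+b\,\mathrm{cut}(y)\qquad\text{for all }y\in\{\pm1\}^V.$$

**Theorem 2** *Let $\mathbf K$ be $(s,b)$-bounded, let $\beta\ge3b$, and put $\mu=2\beta/(3b)$. For every $Z\subseteq V$ and $\xi\in\{\pm1\}^Z$,*
$$P_\beta(\xi\text{ is compatible})\le\exp\big(-\mu(\xi^T\mathbf K_Z^{-1}\xi-s)\big). \tag{3}$$
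*The same bound holds for $P(y_Z=\xi)$ when $y$ is any $\beta$-coherent binary labeling, in particular the Ising model.*

*Proof.* Let $Q=\mathbf K^{-1}$, and define
$$\Phi(\xi)=\min\{f^TQf:f_Z=\xi\}=\xi^T\mathbf K_Z^{-1}\xi .$$
The minimizer $f$ is $Q$-orthogonal to every vector vanishing on $Z$. Appending $(v,\eta)$ therefore increases $\Phi$ by exactly
$$(\eta-f_v)^2\,\min\{g^TQg:\ g_v=1,\ g_Z=0\}. \tag{4}$$
Dropping the constraint $g_Z=0$ shows that this minimum is at least $1/\mathbf K_{vv}\ge1$. One of $\eta=\pm1$ satisfies $|\eta-f_v|\ge1$. This proves property 1 of Definition 2, and property 2 is part of Definition 3. Theorem 1 now gives (3).

If $y$ is constant on clusters and $y_Z=\xi$, then $\xi$ is compatible. This proves the last statement. ∎

For example, suppose that $\mathbf K_{xx}=\mathbf K_{zz}=1$. Taking $\xi=(1,-1)$ and using (1), we find that Ising correlations satisfy
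$$\mathbf E\,y_xy_z\ \ge\ 1-\exp\Big(-\mu\Big(\frac{2}{1-\mathbf K_{xz}}-s\Big)\Big).$$

Theorem 2 applies to K-scaling on every graph. Let $\Gamma=(\alpha I+\mathcal L)^{-1}$ with $\alpha>0$, and let $\mathbf K_{uv}=\Gamma_{uv}/\sqrt{\Gamma_{uu}\Gamma_{vv}}$. Expanding the quadratic form at a sign vector gives
$$y^T\mathbf K^{-1}y=s+4\sum_{uv\in E:\,y_u\ne y_v}w_{uv}\sqrt{\Gamma_{uu}\Gamma_{vv}},$$
where
$$s=\alpha\,\mathrm{tr}\,\Gamma+\sum_{uv\in E}w_{uv}\big(\sqrt{\Gamma_{uu}}-\sqrt{\Gamma_{vv}}\big)^2 .$$
Thus $\mathbf K$ is $(s,4)$-bounded for the normalized weights $w_{uv}\sqrt{\Gamma_{uu}\Gamma_{vv}}$. It is $(s,4\max_j\Gamma_{jj})$-bounded for the original weights. The second term of $s$ is the within-class penalty of [1], evaluated at a constant labeling. If $G$ has $q$ connected components, then $s\to q$ as $\alpha\to0$.

### 3.1 Effective resistance and long-range order

For the Laplacian itself the offset $s$ disappears. For disjoint nonempty sets $A$ and $B$, the effective conductance is
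$$\mathcal C(A,B)=\min\{f^T\mathcal Lf:\ f_A=1,\ f_B=0\}.$$
Its reciprocal is the effective resistance. Let $\mathrm{mincut}(A,B)$ be the least weight of a cut separating $A$ from $B$.

We also consider infinite graphs. We take these to be countable and connected, with finite total weight at each node. For a finite set $A$, let $\mathrm{Cap}(A)$ be the infimum of $f^T\mathcal Lf$ over finitely supported $f$ with $f_A=1$. Then $1/\mathrm{Cap}(\{v\})$ is the resistance from $v$ to infinity, which is also the diagonal entry of the Green function. Let $\beta_c$ be the infimum of the $\beta$ at which an infinite cluster exists with positive probability.

**Theorem 3** *Let $0<R<\infty$ and $\beta\ge12R$.*

*(i) In a finite connected graph, let $A$ and $B$ be disjoint and nonempty. Suppose that every other node has effective resistance at most $R$ to $A\cup B$. Then*
$$P_\beta(A\not\leftrightarrow B)\le\exp\big(-\tfrac23\beta\,\mathcal C(A,B)\big),$$
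*and*
$$\beta-4R-4R\ln\frac{\beta}{2R}\ \le\ \frac{-\ln P_\beta(A\not\leftrightarrow B)}{\mathrm{mincut}(A,B)}\ \le\ \beta. \tag{5}$$

*(ii) In an infinite graph, suppose that every node has resistance at most $R$ to infinity. Then, for every finite nonempty set $A$,*
$$P_\beta(A\text{ meets no infinite cluster})\le\exp\big(-\tfrac23\beta\,\mathrm{Cap}(A)\big).$$
*In particular, $\beta_c\le12R$. The Ising model with plus boundary condition has magnetization at least $1-e^{-2\beta/(3R)}$ at every node.*

*Proof.* (i) Let $\tau_0$ label $A$ by $+1$ and $B$ by $-1$. It is compatible exactly when $A\not\leftrightarrow B$. Define $\Phi$ by minimizing $f^TQf$ as before, now with $Q=R\mathcal L$.

For $Z\supseteq A\cup B$, the minimum in (4) is at least $R\,\mathcal C(\{v\},A\cup B)\ge1$. A complete labeling $h$ has $\Phi=4R\,\mathrm{cut}(h)$. So $\Phi$ is a $(0,4R)$-potential, and $\Phi(\tau_0)=4R\,\mathcal C(A,B)$. Theorem 1 with $\mu=\beta/(6R)$ gives the first bound.

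For (5), take $\mu=\ln(\beta/(2R))$. Then $\kappa$ equals the left side of (5), which is positive for $\beta\ge12R$. Since $\Phi(\tau_0)\ge0$, Theorem 1 gives the lower bound. The upper bound holds because closing a minimum cut separates $A$ from $B$.

(ii) Take finite sets $\Lambda\supseteq A$ increasing to $V$. Merge $V\setminus\Lambda$ into one node $z$, adding the weights of parallel edges. This is consistent with the rule $1-e^{-\beta w}$. In the resulting finite graph,
$$\mathcal C(\{v\},\{z\})\ge\mathrm{Cap}(\{v\})\ge1/R,\qquad \mathcal C(A,\{z\})\ge\mathrm{Cap}(A).$$
Apply (i) with $B=\{z\}$. The events $A\not\leftrightarrow V\setminus\Lambda$ increase to the event that $A$ meets no infinite cluster, which proves the percolation bound.

The Ising magnetization at $v$ with plus labels outside $\Lambda$ equals $\mathbf E\,y_vy_z$ in the merged graph. The last statement therefore follows from (1). ∎

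Inequality (5) says that, as $\beta/R\to\infty$, the exponent of the disconnection probability is given by the minimum cut, uniformly over graphs.

The linear dependence on $R$ is optimal. On the $d$-regular tree with unit weights,
$$R=\frac{d-1}{d(d-2)},\qquad \beta_c=\ln\frac{d-1}{d-2},$$
so $\beta_c/R\to1$ as $d\to\infty$.

The condition on the unlabeled nodes cannot be dropped. Join $x$ and $z$ by $\ell^2$ disjoint paths, each with $\ell$ unit edges. Their conductance is $\ell\to\infty$. Yet $P_\beta(x\leftrightarrow z)\le\ell^2(1-e^{-\beta})^\ell\to0$ for fixed $\beta$. The Gaussian field ties $x$ to $z$, while percolation separates them.

Part (ii) also covers long-range models with no regularity assumption. Let $\nu$ be a symmetric probability measure generating a countable group, and put $w_{gh}=\nu(g^{-1}h)$. If the $\nu$-random walk is transient, then $\beta_c$ is at most 12 times its expected number of visits to the starting point.

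## 4 Generalization without a Cut Term

We use the transductive model of [1]. A set $Z_n$ of $n<m$ nodes is drawn uniformly without replacement, independently of the labels, and its labels are revealed. Let $e_k$ be the $k$-th unit vector in $\mathbb R^C$. One-versus-all least squares computes
$$\hat f=\arg\min_{f\in\mathbb R^{m\times C}}\ \sum_{j\in Z_n}\|f_{j,\cdot}-e_{y_j}\|^2+\sum_{k=1}^Cf_{\cdot,k}^T\mathbf K^{-1}f_{\cdot,k}, \tag{6}$$
and predicts $\hat y_j=\arg\max_k\hat f_{j,k}$.

**Theorem 4** *Let $\mathbf K$ be $(s,b)$-bounded and $\beta\ge3b$. For any $\beta$-coherent labeling with any number of classes, method (6) satisfies*
$$\mathbf E\,\frac1{m-n}\sum_{j\notin Z_n}I(\hat y_j\ne y_j)\ \le\ \frac{4s}{n+1}+2e^{-\beta/(3b)} .$$

*Proof.* Let $U$ be a uniform set of $n+1$ nodes, independent of $(y,\omega)$. Let $N$ be the number of leave-one-out errors on $U$. By symmetry, the left side equals $\mathbf E N/(n+1)$. We bound $\mathbf E N$ for each fixed $U$.

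Let $Y$ be the matrix with rows $e_{y_j}$ for $j\in U$, and let $H=(\mathbf K_U+I)^{-1}$. Block inversion gives the standard formula $r_j=(HY)_{j,\cdot}/H_{jj}$ for the leave-one-out residual. It also gives $1/H_{jj}\le\mathbf K_{jj}+1\le2$.

At an error, some wrong class scores at least as high as the true class, so $\|r_j\|^2\ge1/2$. Since $4/(t+1)^2\le1/t$ for $t>0$, we obtain
$$N\le2\sum_{j\in U}\|r_j\|^2\le8\,\mathrm{tr}(Y^TH^2Y)\le2\,\mathrm{tr}(Y^T\mathbf K_U^{-1}Y).$$

Put $\Phi(\xi)=\xi^T\mathbf K_U^{-1}\xi$, and let $X$ be its maximum over the $\xi\in\{\pm1\}^U$ compatible with $\omega$. The last trace is the average of $\Phi(Y\varepsilon)$ over $\varepsilon\in\{\pm1\}^C$. Each $Y\varepsilon$ is compatible, so $N\le2X$.

Let $\mu=2\beta/(3b)$. By (3) and then (2),
$$\mathbf E\,e^{\mu X/2}\le\sum_\xi P_\beta(\xi\text{ is compatible})\,e^{\mu\Phi(\xi)/2}\le e^{\mu s}\sum_\xi e^{-\mu\Phi(\xi)/2}\le e^{\mu s}(1+e^{-\mu/2})^{n+1}.$$
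Jensen's inequality gives $\mathbf E X\le2s+(2/\mu)(n+1)e^{-\mu/2}$. Since $\mu\ge2$, the theorem follows. ∎

To compare this with the pure-component analysis of [1], suppose that $V$ can be partitioned into $q$ connected subgraphs, each with internal resistance diameter at most $r$. Their sizes $m_\ell$ and the edges between them are arbitrary. Put $\alpha_j=1/(rm_\ell)$ for $j$ in the $\ell$-th subgraph.

Deleting the edges between subgraphs can only increase the diagonal of $(\mathcal L+\mathrm{diag}(\alpha_j))^{-1}$. Within a subgraph, the constant eigenvector contributes $r$ to each diagonal entry. The other eigenvectors contribute at most the corresponding entry of the Laplacian pseudoinverse, which is at most $r$. Therefore
$$\mathbf K=\tfrac1{2r}\big(\mathcal L+\mathrm{diag}(\alpha_j)\big)^{-1}$$
is $(2q,8r)$-bounded. For $\beta\ge24r$, its error is at most
$$\frac{8q}{n+1}+2e^{-\beta/(24r)} .$$

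For instance, the subgraphs may be three-dimensional tori. Then $r$ is a constant, although the spectral gaps tend to zero. On a bounded-degree graph of this kind with unit weights, a Potts sample at fixed $\beta$ has expected cut of order $m$. A bound in terms of $\mathrm{cut}(y)/n$ is then uninformative for $n=o(m)$, while the bound above does not depend on $m$.

## 5 Mistake Bounds and the Percolation Threshold

We now show that Theorem 1, with the best potential, locates the connection threshold up to a constant factor.

An *online learner* is a deterministic rule that predicts the binary label of the next node from the transcript so far. It has *mistake bound $(a,b)$* if it errs at most $a+b\,\mathrm{cut}(y)$ times, for every labeling $y$ and every order of the nodes.

Let $k(Z,\omega)$ be the number of clusters that meet $Z$, and define
$$q(\beta)=\max_{Z\subseteq V}\big(2\,\mathbf E_\beta\,k(Z,\omega)-|Z|\big).$$
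This is an effective number of pure components. It equals the number of connected components of $G$ when $\beta$ is large enough, and it tends to $m$ as $\beta\to0$.

**Theorem 5** *The following hold on every finite weighted graph.*

*(i) If some learner has mistake bound $(a,b)$ with $b>0$, then $q(3b)\le6a$.*

*(ii) For every $\beta>0$, some learner has mistake bound $(q(\beta),5\beta)$.*

*Proof.* (i) The number of mistakes on a transcript is an $(a,b)$-potential. Exactly $2^{k(Z,\omega)}$ labelings of $Z$ are compatible with $\omega$. Theorem 1 with $\beta=3b$ and $\mu=2$, together with (2), gives
$$\mathbf E\,2^{k(Z,\omega)}\le e^{2a}(1+e^{-2})^{|Z|}.$$
By Jensen's inequality, $\mathbf E\,k(Z,\omega)\le3a+|Z|/5$. This proves (i).

(ii) Let $\pi$ be the law obtained by giving the clusters of $\omega\sim P_\beta$ independent fair signs, as in [10]. We use a conservative form of the halving algorithm [14]. The learner stores only the nodes on which it has erred, with their true labels. It predicts the more likely label under $\pi$, conditioned on the stored labels.

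Fix $y$ and the order of the nodes. Let $Z$ be the final stored set and $M=|Z|$. Each mistake at least halves the probability of the stored labels, so $\pi(y_Z)\le2^{-M}$.

Let $D$ be the set of edges cut by $y$. When $D$ is closed, $y$ is constant on clusters. Using independence of the edges and then Jensen's inequality,
$$\pi(y_Z)\ \ge\ e^{-\beta\,\mathrm{cut}(y)}\,\mathbf E\,2^{-k(Z,\omega\setminus D)}\ \ge\ e^{-\beta\,\mathrm{cut}(y)}\,2^{-\mathbf E\,k(Z,\omega\setminus D)} .$$
Deleting an open edge increases $k$ by at most one, and $\mathbf E|\omega\cap D|\le\beta\,\mathrm{cut}(y)$. Therefore
$$M\le\mathbf E\,k(Z,\omega)+(1+1/\ln2)\,\beta\,\mathrm{cut}(y). \tag{7}$$
Now $\mathbf E\,k(Z,\omega)\le(q(\beta)+M)/2$ and $2(1+1/\ln2)<5$, which proves (ii). ∎

**Corollary 1** *(i) On a finite connected graph with at least two nodes, let $\beta_*$ be the least $\beta$ at which every pair of nodes is connected with probability at least $1/2$. Let $b_*$ be the infimum of the $b$ for which some learner has mistake bound $(1,b)$. Then*
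$$b_*/5\le\beta_*\le3b_* .$$

*(ii) On an infinite, locally finite, vertex-transitive graph with unit weights, consider the labelings with finitely many positive nodes. Let $b_\infty$ be the infimum of the $b$ for which some learner makes at most $b\,\mathrm{cut}(y)$ mistakes on every such labeling and every sequence of nodes. Then*
$$b_\infty/10\le\beta_c\le3b_\infty .$$

*Proof.* (i) Fix a node $z$ of a nonempty set $Z$. Then $k(Z,\omega)$ is at most one plus the number of nodes of $Z$ not connected to $z$. At $\beta_*$ its mean is at most $(|Z|+1)/2$. So $q(\beta_*)\le1$, and Theorem 5(ii) gives $b_*\le5\beta_*$.

Conversely, take a learner with mistake bound $(1,b)$ and two nodes $x,z$. Give $x$ the label on which the learner errs. It must then predict that label at $z$, because a constant labeling allows only one mistake. Giving $z$ the opposite label produces a transcript with two mistakes. Theorem 1 yields $P_{3b}(x\not\leftrightarrow z)\le e^{-2}$.

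(ii) Take a learner with ratio $b$ and a node $v$. Merge the complement of a finite set containing $v$ into a node $z$. Start from $\tau_0=((z,-1),(v,+1))$, and count the mistakes on nodes other than $z$. This is a $(0,b)$-potential. It equals 1 at $\tau_0$, because the all-negative labeling allows no mistakes. Hence $P_{3b}(v\not\leftrightarrow z)\le e^{-2}$. Exhausting the graph gives $\beta_c\le3b$.

For the other direction, assume $\beta_c<\infty$. On such a graph, each node lies in an infinite cluster with probability at least $(\beta-\beta_c)/\beta$ when $\beta>\beta_c$ [6]. Take $\beta=2\beta_c$. Repeat the proof of Theorem 5(ii) on each finite sequence of nodes, now giving infinite clusters the label $-1$ and letting $k$ count only finite clusters.

When $D$ is closed, the positive nodes of $y$ lie in finite clusters. Deleting an edge still increases $k$ by at most one. Thus (7) holds, with $\mathbf E\,k(Z,\omega)\le M/2$. It follows that $M\le10\beta_c\,\mathrm{cut}(y)$. ∎

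The bounds in [1, 11] multiply the cut by a kernel diagonal or a resistance diameter. Corollary 1 shows that, in the online model, the best possible multiplier is the percolation connection threshold, up to a universal factor.

## 6 Conclusion

We showed that a kernel with bounded diagonal, whose norm is controlled by the cut, bounds the marginals of the discrete label model at low temperature on every weighted graph. This gives a probabilistic justification for normalizing the kernel diagonal. It also yields a generalization bound with no cut term and the estimate $\beta_c\le12R$. With general online learners in place of kernels, the argument determines the connection threshold up to constant factors.

Three questions remain open here. The constants have not been optimized. The learner in Theorem 5(ii) is not shown to run in polynomial time. Finally, Theorem 2 carries the global offset $s$, so it says nothing about weakly correlated pairs. We have not proved that Ising correlations, at a constant multiple of the normalized weights, dominate the K-scaled kernel entry by entry.
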